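# Weighted Convex Clustering Below √n: A Staircase of Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lim and Xu (2014) analyzed a weighted convex program for graph clustering with non-uniform uncertainties, in a semidefinite version and a nuclear-norm version. Their guarantee is the same for both and needs clusters of size $K\gtrsim\sqrt{n\log n}$. We find sharp recovery thresholds for equal clusters whose size is a power of $n$ below $\sqrt n$. With a uniform error probability $\epsilon$, the semidefinite program has its threshold at $\epsilon=4K^2/n$ and the nuclear-norm program at $\epsilon=64K^2/(9\pi^2n)$. We then consider two polynomially small uncertainty levels, where the reliable pairs are rare and the others are too noisy for the program to use alone. Here the threshold constant under the best weights is a step function of the exponents. Away from the jumps, its values for the semidefinite program are $\frac12,\,1,\,\frac{1+\sqrt7}{3},\,\sqrt2,\dots$, increasing to 2. The nuclear-norm program is strictly worse on every step. The same staircase appears in the planted partition model.

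## 1. Introduction

Suppose we observe, for each pair of nodes, a noisy indicator of whether they share a cluster, together with the probability that it is wrong. Chen, Lim and Xu (2014) proposed to weight each observation by a function of this probability and to maximize the weighted agreement over a convex set. They allow either a semidefinite or a nuclear-norm constraint, and their proof treats only the latter, which defines the larger set. By the Cauchy–Schwarz inequality, their condition forces $K\gtrsim\sqrt{n\log n}$, however accurate the observations are.

We ask how far the program can go when the observations are accurate and the clusters are smaller than $\sqrt n$. In the polynomial regimes specified in Section 2, we prove upper and lower bounds that match in the leading constant. They have three consequences.

- **The two relaxations differ.** With uniform uncertainty, the semidefinite program tolerates $9\pi^2/16\approx5.55$ times as much noise as the nuclear-norm program.
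- **The threshold is a staircase.** With two uncertainty levels, the best constant depends on an integer $L$, the integer part of a ratio of two exponents. For the semidefinite program it is the largest node of a quadrature rule for the semicircle law.
- **Likelihood weights do not reach it.** They fail throughout our two-level regime, with or without truncation.

Our lower bounds concern these convex programs. They are not statistical or computational impossibility results.

### 1.1. Related Work

For the planted partition model with edge probabilities $p>q$, Chen and Xu (2016) gave sufficient conditions and necessary conditions for a nuclear-norm relaxation. In our regime these locate the threshold at $Kp\asymp\sqrt{nq}$, up to constants. Hajek, Wu and Xu (2016b) obtained conditions for semidefinite programs that also leave constant-factor gaps. Lim, Chen and Xu (2017) and Pirinen and Ames (2019) gave order-wise guarantees for labeled and weighted graphs. Sharp constants are known for boundedly many clusters (Hajek, Wu and Xu, 2016a), for $o(\log n)$ clusters (Agarwal et al., 2015), and for $\Theta(\log n)$ clusters (Guo, Fang and Lu, 2026). We know of no published sharp threshold for these programs in our regime. With more than $\sqrt n$ clusters, other efficient algorithms can pass the Kesten–Stigum bound (Chin et al., 2025; Carpentier, Giraud and Verzelen, 2025).

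Our proofs use the correspondence between non-backtracking walks and orthogonal polynomials (see Sodin, 2007). Banks, Kleinberg and Moore (2019) combined it with quadrature to estimate the Lovász theta function of random regular graphs; see also Banks and Trevisan (2019) and Banks, Mohanty and Raghavendra (2021). Our first step, $1/2$, is the constant in their vector chromatic number $\sqrt d/2$. Feige and Grinberg (2025) used free dual entries to reshape the spectrum of $G(n,1/2)$, and as we recall, the constant $3\pi/8$ also arises there. The new point here is that the entrywise constraints impose an exact cutoff on the walk length. Shorter walks are available to the primal solution and longer walks to the dual certificate.

## 2. Problem Setup and Algorithm

There are $n$ nodes in clusters of equal size $K$. Let $Y^*_{ij}=1$ if $i$ and $j$ share a cluster, including when $i=j$, and $Y^*_{ij}=0$ otherwise. Given a symmetric matrix $W$ with zero diagonal, the program is

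$$\max_Y\ \langle W,Y\rangle\quad\text{subject to}\quad Y\in\mathcal S,\qquad 0\le Y_{ij}\le1\ \ \forall i,j, \tag{1}$$

where $\mathcal S$ is one of

$$\mathcal S_{\rm psd}=\{Y\succeq0:\ Y_{ii}=1\ \forall i\},\qquad \mathcal S_{\rm nuclear}=\{Y:\|Y\|_*\le n\}.$$

In the model of Chen, Lim and Xu, the uncertainties $P_{ij}$, $i<j$, are i.i.d. and observed. The observation $A_{ij}$ equals $Y^*_{ij}$, flipped independently with probability $P_{ij}$. One takes $W_{ij}=(2A_{ij}-1)B_{ij}$, where $B_{ij}\ge0$ is a function of $P_{ij}$.

We study three settings, each of which defines parameters $p$, $q$ and $b$. In all three we assume, as $n\to\infty$, that

$$d:=nq=n^{a+o(1)}\ \text{ for a fixed }a\in(0,1),\qquad \frac{Kp}{\sqrt d}\to s\in(0,\infty). \tag{2}$$

**(U) Uniform uncertainty.** Every pair has $P_{ij}=\epsilon$ and the same weight $B>0$. Set $p=1$, $q=\epsilon$ and $b=a$.

**(T) Two uncertainty levels.** With probability $p$ a pair is *reliable*, with uncertainty $\epsilon_1$ and weight $B_1$. Otherwise it is *coarse*, with uncertainty $\epsilon_0$ and weight $B_0$. The weights are nonnegative and not both zero. Set $q=p\epsilon_1$, and assume

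$$p=o(1/\log n),\qquad D:=n\epsilon_0=n^{b+o(1)},\qquad K^2=o(D).$$

**(P) Planted partition.** The graph $A$ has independent edges, with probability $p$ inside clusters and $q$ between them. Take $W_{ij}=A_{ij}-\lambda$ for $i\neq j$, where the weight parameter $\lambda$ is any real number. Assume $K^2=n^{b+o(1)}$.

In (T) and (P), $b$ is fixed, $a<b<1$, and $b/a$ is not an integer. In all settings we put

$$L:=\lfloor b/a\rfloor .$$

Every $L\ge1$ occurs in both (T) and (P). An event holds with high probability (w.h.p.) if its probability tends to one.

## 3. Main Results

### 3.1. The Threshold Constants

Let $\mu$ be the semicircle law on $[-2,2]$. Its orthonormal polynomials are given by $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$, and they satisfy $U_k(2\cos\phi)=\sin((k+1)\phi)/\sin\phi$. For a function $f$, write $f_k=\int fU_k\,d\mu$. Let $\mathcal C_L$ be the cone of nonnegative combinations of $U_0,\dots,U_L$. Define

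$$\kappa_L(\mathcal S_{\rm psd})=\max\Big\{f_1:\ f\in\mathcal C_L,\ f\ge0\text{ on }[-2,2],\ \int f\,d\mu\le1\Big\},$$

$$\kappa_L(\mathcal S_{\rm nuclear})=\max\Big\{f_1:\ f\in\mathcal C_L,\ \int|f|\,d\mu\le1\Big\}.$$

**Proposition 1.** *If $L=2m$, then $\kappa_L(\mathcal S_{\rm psd})=2\cos\frac{\pi}{m+2}$. If $L=2m+1$, it is the largest root of $(m+2)U_{m+2}+(m+3)U_{m+1}$. These values increase strictly to 2, starting with*

$$\tfrac12,\qquad 1,\qquad \tfrac{1+\sqrt7}{3},\qquad \sqrt2 .$$

*Moreover, $\kappa_L(\mathcal S_{\rm psd})<\kappa_L(\mathcal S_{\rm nuclear})<2$ for every $L$, and $\kappa_1(\mathcal S_{\rm nuclear})=\kappa_2(\mathcal S_{\rm nuclear})=3\pi/8$.*

### 3.2. Recovery Guarantee

Fix any $\beta$ with $b<\beta<\min\{1,\,(L+1)a,\,b+a/5\}$, and let $w=\sqrt d\,n^{-\beta/2}$.

**Theorem 1.** *Consider (U), (T) or (P), with either choice of $\mathcal S$. Use any $B>0$ in (U), the weights $(B_1,B_0)=(1,w)$ in (T), and $\lambda=w$ in (P). If $s>\kappa_L(\mathcal S)$, then w.h.p. $Y^*$ is the unique optimal solution of (1).*

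### 3.3. Lower Bound

**Theorem 2.** *Consider (U), (T) or (P), with either choice of $\mathcal S$. If $s<\kappa_L(\mathcal S)$, then w.h.p. there is a single feasible $Y$ such that $\langle W,Y\rangle>\langle W,Y^*\rangle$ for every choice of weights allowed in that setting. Its off-diagonal entries are uniformly $o(1)$. In (P) it also satisfies $\sum_{j\ne i}Y_{ij}=K-1$ for all $i$.*

Thus tuning the weight parameters after seeing the data does not move the threshold. Neither does adding the triangle inequalities $Y_{ij}+Y_{jk}-Y_{ik}\le1$ for distinct $i,j,k$, or adding the cluster-size constraints in (P).

### 3.4. Consequences

In (U) we have $L=1$ and $n\epsilon/K^2\to s^{-2}$, so the results above give the following.

**Corollary 1.** *Let $K=n^{\alpha+o(1)}$ with $0<\alpha<\frac12$. Suppose all pairs have uncertainty $\epsilon$, with $n\epsilon/K^2\to x\in(0,\infty)$. Put $x^*=4$ for $\mathcal S_{\rm psd}$ and $x^*=64/(9\pi^2)$ for $\mathcal S_{\rm nuclear}$. Then w.h.p. $Y^*$ is the unique optimum if $x<x^*$, and is not an optimum if $x>x^*$.*

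The ratio $B_0/B_1$ in Theorem 1 is polynomially small. A constant ratio does not work.

**Corollary 2.** *In (T), for either $\mathcal S$ and every $s$, w.h.p. $Y^*$ is not optimal if $B_0\ge cB_1$ for a fixed $c>0$. This includes the likelihood weights $\log\frac{1-\bar P_{ij}}{\bar P_{ij}}$ with $\bar P_{ij}=\max\{P_{ij},\bar\epsilon\}$, at every truncation level $0\le\bar\epsilon<\frac12$.*

In (P), the Kesten–Stigum ratio $K^2(p-q)^2/(Kp+(n-K)q)$ tends to $s^2$. Writing $p=K^{-y+o(1)}$ gives $L=\lfloor1/(1-y)\rfloor$. For $\frac12<y<\frac23$, the semidefinite threshold is therefore exactly the Kesten–Stigum bound $s^2=1$. For $0<y<\frac12$ it is one quarter of that bound. The nuclear-norm threshold lies above the bound on every step.

## 4. Discussion

The integer $L$ has a simple interpretation. The misleading reliable observations form a random graph of degree $d$. A competitor to $Y^*$ that uses walks of length $k$ in this graph has entries of size $d^{-k/2}$ and row sums of size $d^{k/2}$. It can afford row sums up to about $n^{b/2}$, which allows exactly $k\le L$. A dual certificate can absorb entries up to about $n^{-b/2}$ on the same scale, which allows exactly $k>L$.

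When $b/a$ is an integer $L\ge2$, the proofs below only place the threshold between $\kappa_{L-1}$ and $\kappa_L$. We do not determine this crossover, and we do not treat unequal clusters or $K=n^{1/2+o(1)}$.

## 5. Proofs

### 5.1. Proof of Theorem 1

We first fix notation used in all the proofs. Let $J$ be the all-ones matrix and $\circ$ the entrywise product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ is the spectral or Euclidean norm. Write $M^{\rm in}=M\circ Y^*$ and $M^{\rm out}=M-M^{\rm in}$. Abbreviate $\kappa=\kappa_L(\mathcal S)$.

With $\Pi=Y^*/K$, define $\mathcal P_{T^\perp}M=(I-\Pi)M(I-\Pi)$ and $\mathcal P_TM=M-\mathcal P_{T^\perp}M$. These maps, and multiplication by $\Pi$, commute with $M\mapsto M^{\rm in}$. For symmetric $M$,

$$\|\mathcal P_TM\|_\infty\le3\|\Pi M\|_\infty,\qquad \|(\mathcal P_TM)e_i\|\le\|\Pi Me_i\|+\|M\|/\sqrt K. \tag{3}$$

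We use Bernstein's inequality in the following form (Tropp, 2012). Let $X_i$ be independent centered matrices with dimensions at most $n$ and norms at most $M_0$. Suppose $\sum\mathbb EX_iX_i^\top$ and $\sum\mathbb EX_i^\top X_i$ have norm at most $v$. Then $\|\sum X_i\|\le C(\sqrt{v\log n}+M_0\log n)$ with probability at least $1-n^{-10}$.

Define an adjacency matrix $Z\sim G(n,q)$ as follows. In (U) it marks the flipped pairs, and in (T) the flipped reliable pairs. In (P) it is obtained from $A$ by keeping each in-cluster edge with probability $q/p=o(1)$.

In (T), also let $\Omega$ mark the unflipped reliable pairs and $F$ the flipped coarse pairs. The assumptions imply $\epsilon_1=o(1)$. Given $Z$, the entries of $\Omega$ on pairs with $Z_{ij}=0$ are independent Bernoulli variables with mean $p'=p(1-\epsilon_1)/(1-q)\sim p$. Fill in fresh variables of this kind on pairs with $Z_{ij}=1$. This produces

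$$\widetilde\Omega\sim G(n,p')\ \text{ independent of }Z,\qquad \Omega\le\widetilde\Omega\le\Omega+Z. \tag{4}$$

Put $\sigma=\sqrt{nq(1-q)}\sim\sqrt d$ and $H=(Z-q(J-I))/\sigma$. Let $N_0=I$, and for $k\ge1$ define the symmetric matrix

$$N_k(i,j)=\sum H_{v_0v_1}H_{v_1v_2}\cdots H_{v_{k-1}v_k}.$$

The sum runs over non-backtracking walks from $v_0=i$ to $v_k=j$ in the complete graph, meaning that $v_t\ne v_{t+1}$ and $v_t\ne v_{t+2}$. Finally, set $t_k=k(3\sqrt d)^{k-1}q/\sigma=O(d^{k/2}/n)$.

The proof rests on four lemmas, proved in Sections 5.1.1–5.1.4.

**Lemma 1.** *For fixed $k\ge1$ and $\gamma>0$, the following hold w.h.p., uniformly in $i,j$.*

*(a) $\|H\|\le2+o(1)$ and $\|N_k-U_k(H)\|=o(1)$. Also, $\frac1n\operatorname{tr}\varphi(H)=\int\varphi\,d\mu+o(1)$ for each fixed continuous $\varphi$.*

*(b) $N_k(i,j)\ge-t_k$ and $\sum_j|N_k(i,j)|\le(3\sqrt d)^k$.*

*(c) $|N_k(i,j)|\le n^\gamma(d^{-k/2}+n^{-1/2})$.*

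*(d) $\|N_k^{\rm in}\|=o(1)$, $\ \|\Pi N_k\|_\infty\le n^{-a/5}/K$, and $\|\Pi N_ke_i\|\le n^\gamma/\sqrt K$.*

**Lemma 2.** *For each $\eta>0$ there is a polynomial $g$ with $g_0=0$, $g_1>1$ and $g_k\ge0$ for $2\le k\le L$, such that on $[-2,2]$ we have $g\le\kappa+\eta$ in the semidefinite case and $|g|\le\kappa+\eta$ in the nuclear case.*

The next lemma is a one-sided form of the optimality argument of Chen, Lim and Xu.

**Lemma 3.** *Let $M$ be symmetric. Put $\Lambda=\lambda_{\max}(\mathcal P_{T^\perp}M)$ in the semidefinite case and $\Lambda=\|\mathcal P_{T^\perp}M\|$ in the nuclear case. Suppose that $W^{\rm in}=\theta Y^*+M^{\rm in}$, that $W_{ij}\le M_{ij}-w/2$ between clusters, and that*

$$\|\mathcal P_TM^{\rm in}\|_\infty<\theta-\Lambda/K,\qquad \|\mathcal P_TM^{\rm out}\|_\infty<w/2.$$

*Then $Y^*$ is the unique optimum of (1).*

Fix $\eta>0$ with $s>\kappa+2\eta$. Take $g$ from Lemma 2 and set

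$$G=\sigma\sum_{k\ge1}g_kN_k .$$

**Lemma 4.** *W.h.p. there is a symmetric $\Gamma=\Gamma^{\rm out}$ with*

$$\|\Gamma\|_\infty=o(1),\qquad \|\mathcal P_{T^\perp}\Gamma\|=o(\sqrt d),\qquad \|\mathcal P_T(G^{\rm out}+\Gamma)\|_\infty=o(w).$$

*In (U) and (P) it is zero, and in (T) it is supported on $\widetilde\Omega$.*

We now prove the theorem, taking $B=1$ in (U). In every setting $K^2\le n^{b+o(1)}$, so $w=o(1)$ and $Kw=o(\sqrt d)$.

*Lower-order noise.* Let $\theta$ be the mean of an off-diagonal in-cluster entry of $W$, so that $K\theta=(s+o(1))\sqrt d$. Set $\Xi^{\rm in}=W^{\rm in}-\theta Y^*$. Its diagonal entries equal $-\theta=O(1)$. Its other entries are bounded, centered and independent up to symmetry, with total variance $O(Kp+Kw^2)=O(\sqrt d)$ in each row. Bernstein's inequality and (3) give

$$\|\Xi^{\rm in}\|+K\|\mathcal P_T\Xi^{\rm in}\|_\infty=O(d^{1/4}\log n)=o(\sqrt d). \tag{5}$$

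Set $\Xi^{\rm out}=2w(F-\mathbb EF)^{\rm out}$ in (T), and $\Xi^{\rm out}=0$ otherwise. In (T) the same inequalities, with $\beta>b$, give

$$\|\Xi^{\rm out}\|=O(w\sqrt D\log n)=o(\sqrt d),\qquad \|\mathcal P_T\Xi^{\rm out}\|_\infty=O\Big(\frac{w\log n}{\sqrt K}\Big)=o(w). \tag{6}$$

We apply Lemma 3 to $M=G^{\rm out}+\Gamma+\Xi^{\rm in}+\Xi^{\rm out}$. The in-cluster identity holds by construction.

*The entrywise condition.* For $k\le L$ we have $\sigma t_k=o(w)$, because $La\le b<1$ and $\beta<1$. For $k>L$, Lemma 1(c) with small $\gamma$ gives $\sigma\|N_k\|_\infty=o(w)$, because $\beta<\min\{1,(L+1)a\}$. Also $\sigma N_1=Z-\sigma t_1(J-I)$. Since $g_k\ge0$ for $k\le L$, it follows that

$$G_{ij}\ge g_1Z_{ij}-o(w)\qquad\text{uniformly in }i\ne j. \tag{7}$$

In (U) and (P), between-cluster entries satisfy $W_{ij}\le(1+w)Z_{ij}-w$. Thus (7) gives $M_{ij}-W_{ij}\ge w/2$. In (T), they satisfy

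$$W_{ij}\le(1+w)Z_{ij}-w-\tfrac12\Omega_{ij}+2wF_{ij}.$$

Since $\mathbb EF_{ij}\le\epsilon_0=o(1)$, we obtain

$$M_{ij}-W_{ij}\ge\big[(g_1-1-w)Z_{ij}+\tfrac12\Omega_{ij}+\Gamma_{ij}\big]+(1-o(1))w.$$

The bracket is nonnegative by (4) and Lemma 4, so the entrywise condition holds in (T) as well.

*The spectral condition.* Lemma 1(a),(d), Lemma 4, (5) and (6) show that $\mathcal P_{T^\perp}M$ is within $o(\sqrt d)$ of $\sigma\mathcal P_{T^\perp}g(H)$ in spectral norm. Hence $\Lambda\le(\kappa+\eta+o(1))\sqrt d$, and $\theta-\Lambda/K\ge\eta\sqrt d/K$ for large $n$. By (5), this exceeds $\|\mathcal P_TM^{\rm in}\|_\infty$. Finally, $\|\mathcal P_TM^{\rm out}\|_\infty=o(w)$ by Lemma 4 and (6). Lemma 3 now applies. ∎

#### 5.1.1. Proof of Lemma 1

For $G(n,q)$ with $q\to0$ and $nq/\log n\to\infty$, the spectral distribution of $H$ converges to $\mu$ in probability, and $\|H\|\le2+o(1)$ w.h.p. (Benaych-Georges, Bordenave and Knowles, 2020, Theorem 3.2 and the discussion following it). By Chernoff's bound, all degrees of $Z$ are $(1+o(1))d$ w.h.p. Consequently, for all $i$,

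$$\sum_jH_{ij}^2=1+o(1),\qquad \sum_j|H_{ij}|\le3\sqrt d,\qquad \|H\|_\infty\le h:=1/\sigma. \tag{8}$$

*Part (a).* For odd $m$, let $H^{(m)}$ have entries $H_{ij}^m$. For even $m\ge2$, let it be diagonal with entries $\sum_jH_{ij}^m$. The product $H^{(m)}N_{k-m}$ sums over walks that make $m$ steps along a single edge and then follow a non-backtracking walk of length $k-m$.

Let $Q_m$ be the part of this sum in which step $m+1$, if there is one, does not reverse step $m$. Then $H^{(m)}N_{k-m}=Q_m+Q_{m+1}$, with $Q_1=N_k$ and $Q_{k+1}=0$. Telescoping gives the weighted Ihara–Bass recursion

$$N_k=\sum_{m=1}^k(-1)^{m-1}H^{(m)}N_{k-m}.$$

By (8), $\|H^{(2)}-I\|=o(1)$. For $m\ge3$, bounding absolute row sums gives $\|H^{(m)}\|\le2h^{m-2}=o(1)$. Induction on $k$ now gives $\|N_k-U_k(H)\|=o(1)$.

*Part (b).* The row-sum bound follows from (8). A walk with a negative product contains a non-edge of $Z$, on which $|H_{uv}|=q/\sigma$. Fix the position of this step, and sum over the preceding steps starting from $i$ and the following steps starting from $j$. By (8), the total absolute weight is at most $(3\sqrt d)^{k-1}q/\sigma$. There are $k$ positions.

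*Parts (c) and (d).* Let $S_1,S_2\subseteq[n]$ satisfy $\xi:=|S_1||S_2|/n\le1$. We claim that for each fixed $\ell$,

$$\sum_{(i_1,j_1),\dots,(i_{2\ell},j_{2\ell})\in S_1\times S_2}\Big|\mathbb E\prod_{u=1}^{2\ell}N_k(i_u,j_u)\Big|\le C_{k,\ell}\max\{\xi,h^{2k}\}^\ell. \tag{9}$$

Expand the product into $2\ell$ walks, and group the terms by the pattern of equalities among their vertices. The number of patterns depends only on $k$ and $\ell$. A pattern contributes only if every edge is used at least twice. If it has $e$ distinct edges, then $e\le k\ell$, and each of its terms has expectation at most $n^{-e}h^{2k\ell-2e}$ in absolute value.

Reveal the walks one at a time. A walk with no new edge has no new vertex. A walk with $e'\ge1$ new edges has at most $e'-1$ new vertices other than its endpoints. To see this, suppose there is at least one such vertex. Each is first entered along its own new edge. The last one to be discovered is then left along a further new edge, because the walk does not backtrack.

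A walk with $e'\ge1$ new edges therefore has at most $|S_1||S_2|n^{e'-1}=\xi n^{e'}$ labelings. At least $e/k$ walks contain a new edge, so the pattern contributes at most

$$\xi^{e/k}\,(h^{2k})^{\ell-e/k}\le\max\{\xi,h^{2k}\}^\ell .$$

This proves (9).

Let $C$ range over the clusters. Apply (9) with $(S_1,S_2)$ equal to $(\{i\},\{j\})$, $(C,C)$, $(\{i\},C)$ and $(\{i\},[n])$. For any fixed $\gamma'>0$, Markov's inequality with large $\ell$ and a union bound give, respectively,

$$|N_k(i,j)|\le n^{\gamma'}\max\{n^{-1/2},h^k\},\qquad \sum_{i,j\in C}N_k(i,j)^2\le n^{\gamma'}\max\{K^2/n,h^{2k}\},$$

$$\Big|\sum_{j\in C}N_k(i,j)\Big|\le n^{\gamma'}\max\{\sqrt{K/n},h^k\},\qquad \sum_C\Big(\sum_{j\in C}N_k(i,j)\Big)^2\le n^{\gamma'}.$$

Since $K^2\le n^{b+o(1)}$ with $b<1$, and $h=n^{-a/2+o(1)}$, taking $\gamma'$ small proves (c) and (d). ∎

#### 5.1.2. Proof of Lemma 2

It suffices to find a vector $v=(v_0,\dots,v_L)\ge0$ with $v_0=0$ and $v_1\ge1$ that is a limit of coefficient vectors of continuous functions satisfying $g\le\kappa$, or $|g|\le\kappa$ in the nuclear case. Indeed, we can approximate such a function uniformly by a polynomial. We then add a small combination of $U_0,\dots,U_L$ to make its first coefficients equal to $v$, and finally a small positive multiple of $U_1$.

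In the semidefinite case, Section 5.4 gives a probability measure $\nu$ on $[-2,\kappa]$ that agrees with $\mu$ on polynomials of degree at most $L+1$. Since $\mu$ has full support in $[-2,2]$, the nonnegative measure $(\kappa-x)\,d\nu$ is a weak limit of measures $\varphi\,d\mu$ with $\varphi\ge0$ continuous. The functions $g=\kappa-\varphi$ are at most $\kappa$, and for $k\le L$,

$$g_k\to\int\kappa U_k\,d\mu-\int(\kappa-x)U_k\,d\nu=\int xU_k\,d\mu=\mathbf 1\{k=1\}.$$

In the nuclear case, let $\mathcal K$ be the closure of the set of vectors $(g_0,\dots,g_L)$ with $g$ continuous and $|g|\le\kappa$. This set is compact and convex. Its support function at $(f_0,\dots,f_L)$ is $\kappa\int|f|\,d\mu$, where $f=\sum f_kU_k$. If $\mathcal K$ missed the set $\{v\ge0:v_1\ge1\}$, strict separation would give $f\in\mathcal C_L$ with $\kappa\int|f|\,d\mu<f_1$. This contradicts the definition of $\kappa$. Replacing the approximating functions by their odd parts then makes $v_0=0$ and preserves the other requirements. ∎

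#### 5.1.3. Proof of Lemma 3

Let $Y$ be feasible and put $E=Y-Y^*$. Since $E^{\rm in}\le0\le E^{\rm out}$ entrywise,

$$\langle W,E\rangle\le\langle M,E\rangle-\theta\|E^{\rm in}\|_1-\tfrac w2\|E^{\rm out}\|_1.$$

Both feasible sets satisfy $n\ge\|Y\|_*\ge\langle\Pi,Y\rangle+\|\mathcal P_{T^\perp}Y\|_*$. Hence $\|\mathcal P_{T^\perp}Y\|_*\le\|E^{\rm in}\|_1/K$. In the semidefinite case $\mathcal P_{T^\perp}Y\succeq0$, and $\Lambda\ge0$ because $\mathcal P_{T^\perp}M$ is singular. So in both cases

$$\langle\mathcal P_{T^\perp}M,E\rangle=\langle\mathcal P_{T^\perp}M,\mathcal P_{T^\perp}Y\rangle\le\frac\Lambda K\|E^{\rm in}\|_1.$$

Also,

$$\langle\mathcal P_TM,E\rangle\le\|\mathcal P_TM^{\rm in}\|_\infty\|E^{\rm in}\|_1+\|\mathcal P_TM^{\rm out}\|_\infty\|E^{\rm out}\|_1.$$

Combining these three displays gives $\langle W,E\rangle<0$ unless $E=0$. ∎

#### 5.1.4. Proof of Lemma 4

Let $R_0=\mathcal P_TG^{\rm out}$. By (3) and Lemma 1 with $\gamma=a/8$,

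$$\|R_0\|_\infty=O\big(\sqrt d\,n^{-a/5}/K\big),\qquad \max_i\|R_0e_i\|=O\big(n^{a/8}\sqrt{d/K}\big). \tag{10}$$

In (U) and (P) we have $K=n^{b/2+o(1)}$ and $\beta<b+a/5$. Thus $\|R_0\|_\infty=o(w)$, and $\Gamma=0$ works.

In (T) we use the golfing scheme of Gross (2011), tracking column norms as in Chen (2015). Put $\ell=\lceil8/a\rceil$ and $\rho=p'/\ell$, so that $K\rho\asymp\sqrt d$. Since $1-(1-\rho)^\ell\le p'$, we may choose independent graphs $\Omega_1,\dots,\Omega_\ell\sim G(n,\rho)$ that are contained in $\widetilde\Omega$ and independent of $Z$. Define

$$V_u=(J-\Omega_u/\rho)\circ R_{u-1},\qquad R_u=\mathcal P_TV_u,\qquad \Gamma=\sum_{u=1}^\ell(V_u-R_{u-1})=-\frac1\rho\sum_{u=1}^\ell\Omega_u\circ R_{u-1}.$$

All these matrices vanish inside clusters. Moreover, $\mathcal P_T(G^{\rm out}+\Gamma)=R_\ell$ and $\mathcal P_{T^\perp}\Gamma=\sum_u\mathcal P_{T^\perp}V_u$.

Let $m_u=\max_i\|R_ue_i\|+\|R_u\|_\infty/\sqrt\rho$. Given the earlier rounds, the entries of $V_u$ are centered and independent up to symmetry. They have variances at most $R_{u-1}(i,j)^2/\rho$ and magnitudes at most $\|R_{u-1}\|_\infty/\rho$. Apply Bernstein's inequality to $V_u$, to the vectors $\Pi V_ue_i=\sum_jV_u(j,i)\Pi e_j$, and to the entries of $\Pi V_u$. Using $\|\Pi e_j\|=K^{-1/2}$, we get w.h.p.

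$$\|V_u\|\le\frac{C\log n}{\sqrt\rho}\,m_{u-1},\qquad \|\Pi V_ue_i\|\le\frac{C\log n}{\sqrt{K\rho}}\,m_{u-1},\qquad \|\Pi V_u\|_\infty\le\frac{C\log n}{\sqrt{K\rho}}\,\|R_{u-1}\|_\infty.$$

By (3), each round multiplies both $m_u$ and $\|R_u\|_\infty$ by at most $O(\log n/\sqrt{K\rho})=n^{-a/4+o(1)}$. From (10), $\|R_0\|_\infty=o(\rho)$ and $m_0=O(n^{a/8}\sqrt{d/K})$. Therefore

$$\|\Gamma\|_\infty=o(1),\qquad \|V_u\|\le\sqrt d\,n^{-a/8+o(1)},\qquad \|R_\ell\|_\infty\le n^{-2+o(1)}=o(w).\qquad∎$$

### 5.2. Proof of Theorem 2

Call a symmetric matrix $X$ with zero diagonal *$\delta$-interior* if $I+X\succeq\delta I$ in the semidefinite case, or $\|X\|_*\le(1-\delta)n$ in the nuclear case. If $\delta>0$ and the entries of $X$ lie in $[0,1]$, then $Y=I+X$ or $Y=X$, respectively, is feasible. Its objective value is $\langle W,X\rangle$.

Let $f$ attain $\kappa$. In the nuclear case we take $f$ odd, since passing to the odd part preserves $f_1$ and membership in $\mathcal C_L$ and does not increase $\int|f|\,d\mu$. Fix $\delta\in(0,\frac12)$ with $s':=(1-2\delta)\kappa>s$. Define $X_{ii}=0$ and

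$$X_{ij}=(1-2\delta)\sum_{k=1}^Lf_k\big(N_k(i,j)+t_k\big)\qquad(i\ne j).$$

By Lemma 1(b),(c), w.h.p. the entries of $X$ lie in $[0,n^{-a/3}]$ and its row sums are $O(d^{L/2})$. By Lemma 1(a),(c),

$$X=(1-2\delta)\big(f(H)-f_0I\big)+tJ+E, \tag{11}$$

where $\|E\|=o(1)$ and $0\le t=O(d^{L/2}/n)=o(n^{-1/2})$. The constraints on $f$ and Lemma 1(a) show that $X$ is $\delta$-interior. By (11), its rows have Euclidean norm $O(1)$.

Since $X\ge0$ entrywise and $\operatorname{tr}H=0$,

$$\langle Z,X\rangle\ge\sigma\langle H,X\rangle=\sigma n\Big((1-2\delta)\int xf\,d\mu+o(1)\Big)=(s'+o(1))\,n\sqrt d. \tag{12}$$

We have $\mathbb E\|Z^{\rm in}\|_F^2\le Kd=o(nd)$. Hence, w.h.p.,

$$\langle Z^{\rm in},X\rangle\le\|Z^{\rm in}\|_F\|X\|_F=o(n\sqrt d). \tag{13}$$

We now adapt $X$ to each setting.

*Setting (U).* Take $B=1$. Here $L=1$, so $X$ is a multiple of $Z$. By (12) and (13),

$$\langle W,X\rangle=\langle Z-2Z^{\rm in},X\rangle\ge(s'-o(1))\,n\sqrt d>nK\ge\langle W,Y^*\rangle.$$

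*Setting (T).* Write $W=B_1W_1+B_0W_0$, where $W_1$ and $W_0$ contain the signs $2A_{ij}-1$ of the reliable and coarse pairs. We construct one matrix that beats $Y^*$ on both parts:

$$X'=(J-\widetilde\Omega)\circ X+\frac{\delta}{8\sqrt D}\,F.$$

Conditionally on $Z$, Bernstein's inequality gives

$$\big\|(J-\widetilde\Omega)\circ X-(1-p')X\big\|=O\big(\sqrt{p\log n}+n^{-a/3}\log n\big)=o(1).$$

The graph $F$ is Erdős–Rényi with mean degree $(1-o(1))D$. The norm bound quoted in Section 5.1.1 gives $\|F-\mathbb EF\|\le3\sqrt D$ w.h.p. Together with Chernoff's bound, this yields

$$F/\sqrt D\succeq-4I,\qquad \|F/\sqrt D\|_*\le4n,\qquad \langle W_0,F\rangle=\langle J,F-2F^{\rm in}\rangle=(1-o(1))nD. \tag{14}$$

Since $(1-p')X$ is $\delta$-interior, $X'$ is $\delta/4$-interior. Its entries are nonnegative and $o(1)$.

By (4), $X'$ vanishes on the unflipped reliable pairs. By Markov's inequality, deleting the entries in $\widetilde\Omega$ removes only an $o(1)$ fraction of $\langle Z,X\rangle$. Thus (12) and (13) give

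$$\langle W_1,X'\rangle\ge(s'-o(1))\,n\sqrt d.$$

This exceeds $\langle W_1,Y^*\rangle$, which is at most $(1+o(1))nKp$ by Chernoff's bound. For the coarse pairs, $La<b$ implies $d^{L/2}=o(\sqrt D)$. Since also $K=o(\sqrt D)$,

$$\langle W_0,X'\rangle\ge\Big(\frac\delta8-o(1)\Big)n\sqrt D-O(nd^{L/2})>nK\ge\langle W_0,Y^*\rangle.$$

Hence $X'$ beats $Y^*$ for every allowed pair $(B_1,B_0)$.

*Setting (P).* We raise all row sums to $K-1$. Write

$$(K-1)\mathbf 1-X\mathbf 1=\bar y\mathbf 1+y',\qquad y'\perp\mathbf 1.$$

Since $La<b$, we have $\bar y\sim K$ and $\|y'\|_\infty=o(K)$. By (11), $\|y'\|=O(\sqrt n)$. Put $\bar z=\bar y/(2n-2)$, $z'=y'/(n-2)$ and $z=\bar z\mathbf 1+z'$, so that $z_i\sim K/(2n)$ uniformly.

Let $X''$ have zero diagonal and off-diagonal entries $z_i+z_j$. Then every row of $X+X''$ sums to $K-1$. With $v=\sqrt{2\bar z}\,\mathbf 1+z'/\sqrt{2\bar z}$,

$$X''=vv^\top-\frac{z'z'^\top}{2\bar z}-2\operatorname{diag}(z).$$

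Here $\|v\|^2=O(K)$, and the last two terms have norms $O(1/K)$ and $O(K/n)$. So $X+X''$ is $\delta/2$-interior, with nonnegative entries that are $o(1)$. Its off-diagonal sum equals that of $Y^*$, so the terms involving $\lambda$ cancel in the comparison. Since $A\ge Z$ entrywise, (12) gives

$$\langle A,X+X''\rangle\ge(s'-o(1))\,n\sqrt d>(1+o(1))\,nKp=\langle A,Y^*\rangle.\qquad∎$$

### 5.3. Proof of Corollary 2

The bounds (14) do not depend on $s$. They show that $F/(8\sqrt D)$ is $\frac12$-interior and has objective value $(\frac18-o(1))B_0n\sqrt D$. On the other hand,

$$\langle W,Y^*\rangle\le\max\{B_0,B_1\}\,nK=o(B_0n\sqrt D).$$

For the untruncated likelihood weights, $\epsilon_1\ge1/n$ and $\epsilon_0=n^{b-1+o(1)}$ give $B_0/B_1\ge1-b-o(1)$. Truncation can only increase this ratio. ∎

### 5.4. Proof of Proposition 1

Let $R=U_{m+1}$ if $L=2m$, and $R=(m+2)U_{m+2}+(m+3)U_{m+1}$ if $L=2m+1$. In the odd case $R(-2)=0$, because $U_k(-2)=(-1)^k(k+1)$. The roots of $R$ are the nodes of the Gauss rule for $\mu$ in the even case, and of the Gauss–Radau rule with fixed node $-2$ in the odd case. They are simple and lie in $[-2,2)$. They support a probability measure $\nu$, with positive weights, that agrees with $\mu$ on polynomials of degree at most $L+1$ (Gautschi, 2004, Section 1.4).

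Let $x_*=2\cos\phi$ be the largest root. In the even case $\phi=\pi/(m+2)$. In the odd case $\phi$ is the first positive zero of

$$(m+2)\sin((m+3)\phi)+(m+3)\sin((m+2)\phi).$$

This function is positive on $(0,\frac\pi{m+3}]$ and negative at $\frac\pi{m+2}$, so $\frac\pi{m+3}<\phi<\frac\pi{m+2}$. Thus $x_*$ increases strictly to 2 with $L$. For $L=1$ and $L=3$, the polynomial $R$ equals $(x+2)(2x-1)$ and $(x+2)(3x^2-2x-2)$, which gives the listed values.

If $f\ge0$ on $[-2,2]$ has degree at most $L$, then

$$f_1=\int xf\,d\nu\le x_*\int f\,d\nu=x_*\int f\,d\mu.$$

Equality holds when $f$ vanishes at all the other nodes, so it remains to find such an $f\neq0$ in $\mathcal C_L$. Products of the $U_k$ have nonnegative coefficients, since $U_jU_k=U_{|j-k|}+U_{|j-k|+2}+\dots+U_{j+k}$. We also use the Christoffel–Darboux identity

$$(x-y)\sum_{k=0}^jU_k(x)U_k(y)=U_{j+1}(x)U_j(y)-U_j(x)U_{j+1}(y).$$

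In the even case, it shows that $u=R/(x-x_*)$ is a positive multiple of $\sum_{k\le m}U_k(x_*)U_k$. These coefficients are positive, and we take $f=u^2$.

In the odd case, let $u=R/((x-x_*)(x+2))$. Applying the identity with $j=m+1$ at $y=x_*$ and at $y=-2$ gives, for $k\le m$,

$$u_k=\frac{m+2}{x_*+2}\left[\frac{\sin((k+1)\phi)}{\sin((m+2)\phi)}-(-1)^{m+1-k}\,\frac{k+1}{m+2}\right].$$

This is positive because $\sin t/t$ decreases on $(0,\pi)$. We take $f=(x+2)u^2$. After normalization, both cases give $\kappa_L(\mathcal S_{\rm psd})=x_*$.

Now let $f$ be optimal for $\mathcal S_{\rm psd}$. Its odd part lies in $\mathcal C_L$ and has the same coefficient $f_1$. It has strictly smaller $L^1(\mu)$ norm, because $f>0$ almost everywhere. Rescaling gives $\kappa_L(\mathcal S_{\rm nuclear})>\kappa_L(\mathcal S_{\rm psd})$. The bound $\kappa_L(\mathcal S_{\rm nuclear})<2$ holds because the maximum is attained and $|x|<2$ almost everywhere.

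Finally, for $L\le2$ an odd optimizer is a multiple of $x$. Since $\int|x|\,d\mu=8/(3\pi)$, the nuclear-norm constant is $3\pi/8$. ∎
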